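# Sharp efficiency bounds for singular designs in polynomial regression with no intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Melas and Shpilev (2019) studied optimal designs for the coefficient of $x^p$ in a polynomial regression of degree $n$ with no intercept on $[-1,1]$. If $n$ is odd and $p$ is even, their design is singular: it has fewer support points than the model has parameters. We show that no singular design is optimal in any other case, and we determine the unavoidable loss in two regimes. For fixed odd $p\ge3$ and $n\to\infty$, the best efficiency of a singular design converges to an explicit constant smaller than $1$, which is $\pi^4(12-\pi^2)/256$ for $p=3$. For fixed even $p$ it converges to $1$. For $p=n-2$ it equals $\exp(-\sqrt{2n}+O(\log n))$. We also correct the description of the optimal $n$-point designs for odd $n$ and odd $p$.

## 1 Introduction

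Suppose that the responses in an experiment satisfy
$$Y_i=\theta_1x_i+\theta_2x_i^2+\dots+\theta_nx_i^n+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$
where $n\ge3$, the errors are independent and centered with a common variance, and the $x_i$ can be chosen in $[-1,1]$. We are interested in approximate designs [see Pukelsheim (2006)] for estimating one coefficient $\theta_p$. For the model with an intercept this problem was solved by Studden (1968), and other intervals were treated by Sahm (1998) and Dette, Melas and Pepelyshev (2004). For model (1.1), Dette, Melas and Shpilev (2019) found the extremal polynomials for all coefficients. The same authors later considered extrapolation and slope estimation [see Dette et al. (2020, 2021)].

The designs of Dette et al. (2019) have $n$ support points, with one exception: if $n$ is odd and $p$ is even, $n-1$ points suffice. This raises the question whether a point can be saved in the other cases too, and at what price. The singular designs do not form a convex set, so Elfving's theorem does not identify the best of them.

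The closest work known to us concerns numerical differentiation. Salzer (1974) minimized the sum of the absolute weights of a differentiation formula. Sadiq and Viswanath (2014) characterized the real nodes for which a formula gains one order of accuracy, and showed that it cannot gain two. Their result tells us which singular designs can estimate $\theta_p$, but not how precise such a design can be.

In this paper we derive lower bounds for the variance of every singular design, and we construct designs which attain them asymptotically. For example, as $n\to\infty$ the best singular design for $\theta_3$ retains about $81\%$ of the optimal information, and the best one for $\theta_5$ about $92\%$. For $\theta_{n-2}$ almost all information is lost.

Section 2 contains the notation and two auxiliary results. In Section 3 we find all optimal designs and show that the exception above is the only one. It also turns out that Theorem 3.1(c) of Dette et al. (2019) specifies the wrong support for odd $n$ and odd $p\ge3$ with $p(p+1)\le\pi n/2-3$. The main results, for fixed $p$ and for $p=n-2$, are given in Section 4.

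## 2 $e_p$-optimal and singular designs

Let $f(x)=(x,\dots,x^n)^\top$ and let $e_p$ be the $p$th unit vector. A design $\xi$ with weights $\omega_i$ at points $t_i\in[-1,1]$ has information matrix $M(\xi)=\sum_i\omega_if(t_i)f^\top(t_i)$. It is called *singular* if this matrix is singular, that is, if it has fewer than $n$ nonzero support points. An $e_p$-optimal design minimizes
$$\Phi_p(\xi)=\min\Big\{\sum_i\beta_i^2/\omega_i:\ \sum_i\beta_if(t_i)=e_p\Big\}.$$
By the Gauss–Markov theorem this equals $e_p^\top M^-(\xi)e_p$ if $\theta_p$ is estimable, and it is $\infty$ otherwise.

Denote by $\mathcal P_n$ the real polynomials of degree at most $n$ which vanish at $0$, and by $[x^j]P$ the coefficient of $x^j$ in $P$. A *formula* is an identity
$$[x^p]P=\sum_{i=1}^m\beta_iP(t_i)\qquad(P\in\mathcal P_n)\tag{2.1}$$
with nonzero nodes $t_1<\dots<t_m$ in $[-1,1]$ and nonzero $\beta_i$. Its *norm* is $h=\sum_i|\beta_i|$, and obviously
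$$|[x^p]P|\le h\max_i|P(t_i)|\qquad(P\in\mathcal P_n).\tag{2.2}$$

By Cauchy's inequality $\sum_i\beta_i^2/\omega_i\ge h^2$, with equality exactly for $\omega_i=|\beta_i|/h$. Hence optimal designs correspond to formulas of minimal norm [see Elfving (1952)].

Let $h_{n,p}$ be the minimal norm of a formula, and $\bar h_{n,p}$ the minimal norm of a formula with fewer than $n$ nodes ($\infty$ if there is none). Finite minima are attained, by compactness. The best efficiency of a singular design is therefore
$$\operatorname{eff}(n,p)=\max_{\xi\text{ singular}}\frac{\min_\eta\Phi_p(\eta)}{\Phi_p(\xi)}=\Big(\frac{h_{n,p}}{\bar h_{n,p}}\Big)^2.$$

We will repeatedly use a classical inequality of Newton and Laguerre.

**Lemma 2.1** *Let $W(x)=\sum_j w_jx^j$ with $w_0\ne0$ be a real polynomial of degree $d$ with only real zeros. Then $w_j^2>w_{j-1}w_{j+1}$ for $1\le j\le d$. The inequality holds for all $j\ge1$ if $W$ is instead a locally uniform limit of such polynomials, $w_0\neq0$, and $W(x)\to0$ as $x\to\pm\infty$.*

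**Proof.** The derivative $G=W^{(j-1)}$ belongs to the Laguerre–Pólya class and is not of the form $ce^{bx}$. Its product representation [see Levin (1964), Chapter VIII] gives $(G'/G)'<0$ at all real points where $G\ne0$. If $w_{j-1}\ne0$, evaluation at $0$ yields $w_{j-1}w_{j+1}<\frac j{j+1}w_j^2$. If $w_{j-1}=0$, the inequality for the index $j-1$ shows that $w_j\neq0$. The assertion follows by induction. $\Box$

Except for the statement on signs, the next lemma is essentially due to Sadiq and Viswanath (2014).

**Lemma 2.2** *Every formula has at least $n-1$ nodes, and at least $n$ nodes if $p\in\{1,n\}$. For $1<p<n$, nonzero points $t_1<\dots<t_{n-1}$ in $[-1,1]$ are the nodes of a formula if and only if*
$$[x^{p-1}]V=0,\qquad\text{where } V(x)=\prod_i(1-x/t_i).\tag{2.3}$$
*In this case there are nodes on both sides of $0$,*
$$t_i\beta_i=[x^{p-1}]\frac{V(x)}{(x-t_i)V'(t_i)},\tag{2.4}$$
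*and the numbers $t_i\beta_i$ alternate in sign.*

**Proof.** Consider a formula with $m<n$ nodes and write $V=\sum_{j=0}^m v_jx^j$. Inserting $xV,\dots,x^{n-m}V$ in (2.1) gives $v_j=0$ for $p-n+m\le j\le p-1$. This block of indices meets $[0,m]$. Since $v_0v_m\ne0$, it lies in $[1,m-1]$, and by Lemma 2.1 it has only one element. Thus $m=n-1$, $1<p<n$, and (2.3) holds. Equation (2.3) is impossible if all nodes have the same sign.

Conversely, assume (2.3). The difference between $P\in\mathcal P_n$ and its interpolant in $\mathcal P_{n-1}$ is a multiple of $xV$. This gives (2.1) with the uniquely determined coefficients (2.4).

Now fix $i$ and write $V=(1-x/t_i)\sum_jw_jx^j$. Then $w_{p-1}=w_{p-2}/t_i$, so that
$$t_i\beta_i=-\frac{w_{p-2}}{t_i^2V'(t_i)},\qquad v_pw_{p-2}=w_pw_{p-2}-w_{p-1}^2<0.$$
Hence $t_i\beta_i$ is nonzero and has the sign of $v_pV'(t_i)$. $\Box$

In particular, $\operatorname{eff}(n,1)=\operatorname{eff}(n,n)=0$.

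## 3 The support of the optimal designs

Write $p=2l+\nu$ with $\nu\in\{1,2\}$, and let $K$ be the number of exponents in $\{1,\dots,n\}$ with the parity of $p$. With $T_j$ the Chebyshev polynomial of the first kind, the extremal polynomials of Dette et al. (2019) are
$$P^*(x)=\begin{cases}T_{2K-1}(x)&\text{if $p$ is odd},\\ T_K\big((1+\cos\frac\pi{2K})x^2-\cos\frac\pi{2K}\big)&\text{if $p$ is even}.\end{cases}$$
On $[-1,1]$ we have $|P^*|\le1$, with equality exactly at $2K$ points $\pm z_j$, where $0<z_1<\dots<z_K=1$. The values $P^*(z_j)$ alternate in sign. Define
$$y_j=z_j^{-2},\qquad D_j=\prod_{i\ne j}(1-y_iz_j^2),\qquad R_j=z_j^{-\nu}\sigma_l(y_i:i\ne j)>0,$$
where $\sigma_l$ is the $l$th elementary symmetric function ($\sigma_0=1$, $\sigma_{-1}=0$).

**Theorem 3.1** *We have $h_{n,p}=|[x^p]P^*|$.*

*(a) If $n$ or $p$ is even, the $e_p$-optimal design is unique and has the $2K$ support points $\pm z_j$.*

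*(b) If $n$ and $p$ are odd, the $e_p$-optimal designs are exactly the designs with weights*
$$\omega(\pm z_j)=\frac{R_j\pm r}{2h_{n,p}|D_j|},\qquad\text{where } |r|\le\min_jR_j.$$
*The minimum is attained at a single index $j^*\in\{1,K\}$. Hence two optimal designs have $n$ support points, omitting $z_{j^*}$ and $-z_{j^*}$ respectively, and all others have $n+1$. Moreover,*
$$j^*=K\ \text{ if }\ p(p+1)\le\frac{\pi n}2-3,\qquad j^*=1\ \text{ if }\ p(p+1)\ge\frac{\pi n}2+3.$$

*Consequently, $\operatorname{eff}(n,p)=1$ if and only if $n$ is odd and $p$ is even.*

The value of $h_{n,p}$ and the optimality of the design in (a) are due to Dette et al. (2019). The argument below recovers them.

**Proof.** A polynomial $P\in\mathcal P_n$ with the parity of $p$ satisfies
$$P(x)=\sum_jP(z_j)\frac{(x/z_j)^\nu}{D_j}\prod_{i\ne j}(1-y_ix^2).$$
Therefore $[x^p]P=\sum_j\lambda_jP(z_j)$, where the numbers $\lambda_j=(-1)^lR_j/D_j$ alternate in sign.

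Given coefficients $\beta_j^\pm$ at the points $\pm z_j$, put $\gamma_j=\beta_j^+-(-1)^p\beta_j^-$. Identity (2.1) holds if and only if $\beta_j^++(-1)^p\beta_j^-=\lambda_j$ for all $j$ and
$$\sum_j\gamma_jz_j^q=0\quad\text{for the $n-K$ exponents $q$ of the other parity}.\tag{3.1}$$
The norm is then $\sum_j\max(|\lambda_j|,|\gamma_j|)$, which equals $|[x^p]P^*|$ for $\gamma=0$. By (2.2) this value is minimal, and every formula of minimal norm has its nodes among the $\pm z_j$.

In case (a) we have $n-K\ge K$, so the Vandermonde system (3.1) forces $\gamma=0$. In case (b) we have $n-K=K-1$, and the solutions form a line. Interpolating $x^2,\dots,x^{2K-2}$ by even polynomials at the $z_j$ and evaluating at $0$ shows that they are $\gamma_j=(-1)^lr/D_j$, $r\in\mathbb R$. The corresponding norm is
$$\sum_j\max(R_j,|r|)/|D_j|.\tag{3.2}$$
This proves the description of the optimal designs, and it remains to locate the minimum of $R_j$ in case (b).

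If $\sigma_l$ and $\sigma_{l-1}$ are formed without $y_i$ and $y_j$, a direct calculation gives
$$R_i-R_j=\Big(\frac1{z_i}-\frac1{z_j}\Big)\Big(\sigma_l-\frac{\sigma_{l-1}}{z_iz_j}\Big).\tag{3.3}$$
We claim that
$$R_j>\min(R_1,R_K)\qquad(1<j<K).\tag{3.4}$$
This is clear for $l=0$. For $l\ge1$, form the symmetric functions without $y_1,y_j,y_K$ and put
$$\rho(y)=\frac{\sigma_l+y\sigma_{l-1}}{\sigma_{l-1}+y\sigma_{l-2}},\qquad y>0.$$
The denominator is positive because $l\le K-1$, and $\rho$ is nondecreasing by Lemma 2.1. If $R_j\le R_1$, then (3.3) gives $\rho(y_K)\ge1/(z_1z_j)$. Hence $\rho(y_1)>1/(z_jz_K)$, which by (3.3) means $R_j>R_K$. This proves (3.4).

Next we exclude the tie $R_1=R_K$, which would produce a singular optimal design. For $n=3$ the pair $(R_1,R_2)$ is $(2,1)$ or $(2,4)$. Let $n\ge5$. The polynomial
$$\prod_{i<K}(1-y_ix^2)=\pm T_n'(x)/n\tag{3.5}$$
has rational coefficients, so $R_K$ is rational. On the other hand, $y_1=2/(1-\cos\frac\pi n)$ is irrational. Some automorphism of the splitting field $\mathbb Q(y_1,\dots,y_{K-1})$ therefore sends $y_1$ to a number $y_j$ with $1<j<K$. It sends $R_1^2$ to $R_j^2$. A tie would thus imply $R_j=R_1=R_K$, contradicting (3.4).

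Finally, let $s=z_1=\sin\frac\pi{2n}$ and
$$v_i=\sigma_i(y_2,\dots,y_{K-1}),\qquad w_i=\sigma_i(y_1,\dots,y_{K-1})=v_i+v_{i-1}/s^2.$$
By (3.5) and the known coefficients of $T_n$,
$$\frac{w_{l+1}}{w_l}=\frac{n^2-p^2}{p(p+1)}.$$
If $j^*=K$, then $v_{l-1}<sv_l$ by (3.3). Hence $w_l<(1+1/s)v_l\le s(1+s)w_{l+1}$, and therefore $p(p+1)<s(1+s)n^2<\pi n/2+3$.

If $j^*=1$, then $sv_l<v_{l-1}$, and $sv_{l+1}\le v_l$ by Lemma 2.1. Hence $sw_{l+1}<w_l$, that is, $p(p+1)>s(n^2-p^2)$. This is incompatible with $p(p+1)\le\pi n/2-3$, which implies
$$s(n^2-p^2)\ge\frac{\pi n}2-\frac{\pi^3}{48n}-\frac{\pi^2}4>\frac{\pi n}2-3.\qquad\Box$$

**Example 3.1** Theorem 3.1(c) of Dette et al. (2019) states that $z_1$ or $-z_1$ is omitted for all odd $p>1$. For $n=9$ and $p=3$, however,
$$(R_1,\dots,R_5)\approx(45.13,\ 74,\ 51.30,\ 42.43,\ 40),$$
so an end point has to be omitted.

The discrepancy grows with the degree. The designs stated there correspond to $|r|=R_1$ in (3.2). From (3.5) and the differential equation of $T_n$ we obtain $|D_j|=nz_j/2$ for $j<K$ and $|D_K|=n$. Since $z_j=\sin\frac{(2j-1)\pi}{2n}$, the sum $\sum_j1/|D_j|$ has order $\log n$. For fixed odd $p\geq3$, both $h_{n,p}$ and $R_1$ have order $n^p$, because $z_1^{-1}y_2\cdots y_{l+1}\le R_1\le h_{n,p}|D_1|$. The efficiency of these designs is therefore of order $(\log n)^{-2}$ as $n\to\infty$ through odd values.

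## 4 The best efficiency of singular designs

For real $a$, consider the entire functions
$$C(u)=\cos\sqrt{u+\pi^2/4},\qquad F_a(x)=C(x^2-2ax),$$
and define $g_p(a)=F_a^{(p)}(0)$. Functions of this form are classical limits of Chebyshev polynomials [see van der Maas (1954)]. Note that $F_a(0)=0$, that $F_{\pi/2}(x)=\sin x$, and that $g_p$ is a polynomial with the parity of $p$. With
$$V_a(x)=\prod_{j\ge1}\Big(1-\frac{x^2-2ax}{\pi^2(j^2-1/4)}\Big),$$
the product formula for the sine gives $C'(x^2-2ax)=-V_a(x)/\pi$. Hence
$$F_a'(x)=-\frac2\pi(x-a)V_a(x),\qquad g_p'(a)=\frac{2\,p!}\pi\,[x^{p-1}]V_a.\tag{4.1}$$

**Lemma 4.1** *For $p\ge2$ the polynomial $g_p'$ has degree $p-1$, and its zeros are real and simple.*

**Proof.** The coefficient $v_j(a)=[x^j]V_a$ is a polynomial of degree $j$ with positive leading coefficient, and $v_0=1$. By Lemma 2.1, $v_j(a)=0$ implies $v_{j-1}(a)v_{j+1}(a)<0$. As in Sturm's theorem, the number of sign changes in $v_0(a),\dots,v_{p-1}(a)$ can therefore change only at a zero of $v_{p-1}$, and by at most one. It equals $p-1$ near $-\infty$ and $0$ near $+\infty$. $\Box$

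Let $a_p$ be the smallest nonnegative zero of $g_p'$, so that $a_p=0$ for even $p$. The following two theorems are our main results.

**Theorem 4.2** *For every fixed $p\ge2$,*
$$\lim_{n\to\infty}\frac{p!\,\bar h_{n,p}}{n^p}=|g_p(a_p)|.\tag{4.2}$$

*(a) If $p$ is even, then $\operatorname{eff}(n,p)\to1$.*

*(b) If $p$ is odd, then $\operatorname{eff}(n,p)\to\kappa_p=g_p(a_p)^{-2}$, and $\kappa_p<1$. As $p\to\infty$ through odd values,*
$$\kappa_p=1-\frac{\pi^2}{4p^2}+O(p^{-3}).$$

**Theorem 4.3** *As $n\to\infty$,*
$$\operatorname{eff}(n,n-2)=\exp\big(-\sqrt{2n}+O(\log n)\big).$$

**Proof of Theorem 4.2.** We denote the largest negative and the smallest positive node of a formula by $t_-$ and $t_+$. Convergence of functions is locally uniform in $\mathbb C$. Let $k=\lfloor n/2\rfloor$ and
$$C_k(u)=T_k\Big(\cos\frac\pi{2k}-\frac u{2k^2}\Big),\qquad u_{j}=2k^2\Big(\cos\frac\pi{2k}-\cos\frac{j\pi}k\Big),\quad j=0,\dots,k.$$
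Then $C_k(0)=0$, $C_k(u_j)=(-1)^j$, and $|C_k|\le1$ on $[u_0,u_k]$. As $n\to\infty$,
$$C_k\to C,\qquad u_0\to-\pi^2/4,\qquad u_1\to3\pi^2/4,\qquad u_k\sim n^2.$$

*Step 1: construction of singular designs.* Let $a\ge0$ be any zero of $g_p'$. For $b$ near $a$ consider the points
$$\zeta_{\pm j}=b\pm\sqrt{b^2+u_j},\qquad j=1,\dots,k,$$
and delete $\zeta_k$ if $n$ is even. This leaves $n-1$ points. The product of the factors $1-x/\zeta_{\pm j}$ with $j<k$ is $C_k'(x^2-2bx)/C_k'(0)$, and the remaining one or two factors tend to $1$. So the full product tends to $V_b(x)$, locally uniformly in $b$. By (4.1) and Lemma 4.1 we can choose $b=b_n\to a$ such that its coefficient of $x^{p-1}$ vanishes for all large $n$.

Let $L\sim n$ be the largest modulus of these points. By Lemma 2.2 the points $\zeta_{\pm j}/L$ are the nodes of a formula. The polynomial $P(x)=C_k(L^2x^2-2b_nLx)$ belongs to $\mathcal P_n$ and equals $(-1)^j$ at $\zeta_{\pm j}/L$. Thus the numbers $t_iP(t_i)$ alternate in sign, as do the $t_i\beta_i$. The norm of the formula is therefore $h=|[x^p]P|$, and we obtain
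$$\frac{p!\,h}{n^p}\to|g_p(a)|,\qquad nt_+\to a+\sqrt{a^2+3\pi^2/4}.\tag{4.3}$$
The choice $a=a_p$ proves the upper bound in (4.2).

*Step 2: the cost of a gap.* For $b\ge0$ put $\chi(b)=b+\sqrt{\max(b^2-\pi^2/4,0)}$, and note that $\chi(b)\le2b$. For any sequence of formulas with $n\to\infty$ we have
$$\liminf nt_+>\chi(b)\quad\Longrightarrow\quad\liminf\frac{p!\,h}{n^p}\ge|g_p(b)|.\tag{4.4}$$
To see this, let $\mu=\sqrt{b^2+u_k}-b\sim n$. The function $\mu^2x^2-2b\mu x$ is at most $u_k$ on $[-1,1]$, and it is nonnegative for $x\le0$. For some $\eta>0$ and all large $n$ the positive nodes satisfy $\mu t_i\ge\chi(b)+\eta$, so at these nodes the function is at least $\eta^2-\pi^2/4>u_0$. Now apply (2.2) to $C_k(\mu^2x^2-2b\mu x)$.

Combining (4.3) and (4.4), we find for every zero $a\ge0$ of $g_p'$ that
$$|g_p(a)|\ge|g_p(b)|\quad\text{for $b=a_p$ and for all $b$ sufficiently close to $\pi/2$}.\tag{4.5}$$

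*Step 3: the structure of a best singular design.* For large $n$ take a formula with $n-1$ nodes and norm $\bar h_{n,p}$. It locally minimizes the function $\sum_i|\beta_i|$ subject to $\sum_i\beta_if(t_i)=e_p$, $t_1\ge-1$ and $t_{n-1}\le1$. This function is smooth near the minimizer because all $\beta_i\neq0$.

The derivatives of the equality constraints with respect to $\beta_1,\dots,\beta_{n-1},t_2$ form a nonsingular matrix. Indeed, a member of $\mathcal P_n$ which vanishes at all nodes, and doubly at $t_2$, is zero. So the Karush–Kuhn–Tucker conditions hold. The multipliers of the equality constraints are the coefficients of a polynomial $P_n\in\mathcal P_n$ with
$$P_n(t_i)=\operatorname{sign}\beta_i\ \ (1\le i\le n-1),\qquad P_n'(t_i)=0\ \ (2\le i\le n-2),$$
$$P_n(t_1)P_n'(t_1)\le0\le P_n(t_{n-1})P_n'(t_{n-1}).\tag{4.6}$$
In particular $[x^p]P_n=\bar h_{n,p}$.

By Lemma 2.2, $P_n(t_-)=P_n(t_+)$, while $P_n$ has opposite values at all other pairs of neighbouring nodes. By Rolle's theorem $P_n'$ vanishes at a point $c_n/n\in(t_-,t_+)$. After a reflection we may assume $c_n\ge0$. Thus
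$$P_n'(x)=\ell(x)\,(x-c_n/n)\prod_{i=2}^{n-2}(x-t_i),\qquad\deg\ell\le1.\tag{4.7}$$
Since $P_n(t_1)P_n(t_{n-1})=(-1)^{n-1}$, it follows from (4.6) and (4.7) that $\ell(t_1)\ell(t_{n-1})\ge0$. So $\ell$ has no zero in $(t_1,t_{n-1})$, and $P_n$ is monotone between neighbouring nodes of equal sign. Consequently,
$$|P_n|\le1\quad\text{on }[t_1,t_-]\cup[t_+,t_{n-1}].\tag{4.8}$$
In contrast to Elfving's theorem, no bound is obtained on $(t_-,t_+)$.

*Step 4: passage to the limit.* Put $\Gamma=\liminf p!\,\bar h_{n,p}/n^p$ and restrict $n$ to a subsequence along which this is a limit. By Step 1, $\Gamma$ is finite. Theorem 3.1 gives
$$\frac{p!\,h_{n,p}}{n^p}\to\begin{cases}1&\text{if $p$ is odd},\\ |g_p(0)|&\text{if $p$ is even},\end{cases}\tag{4.9}$$
because $P^*(x)=\pm C_k(u_kx^2)$ in the second case. Here $g_p(0)\ne0$, since the product for $C'$ has no vanishing coefficient. Hence $\Gamma>0$.

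The numbers $nt_+$ are bounded. Otherwise (4.4) would give $\Gamma\ge|g_p(b)|$ for all $b\ge0$, although $g_p$ has degree $p$. By reflection, the numbers $nt_-$ are bounded too.

The nodes $t_1$ and $t_{n-1}$ stay away from $0$. Suppose, for instance, that $t_{n-1}\to0$ along a subsequence. Fix an integer $r\geq1$ and put $\vartheta=\pi/(2r)$. Let $n'$ be the largest integer with $n'\le n$ and $n'\equiv pr\pmod{4r}$. The polynomial
$$Q(x)=T_{n'}\big(\cos\vartheta+(1+\cos\vartheta)x\big)$$
is bounded by $1$ on $[-1,\tan^2\frac\vartheta2]$, and $Q(x/n)\to\cos(x\cot\frac\vartheta2-\frac{p\pi}2)$. Applying (2.2) to $Q-Q(0)$ gives $2\Gamma\ge\cot^p\frac\pi{4r}$ for every $r$, which is impossible.

By (4.8) there are therefore constants $A,\delta>0$ such that $|P_n(x)|\le1$ for real $x$ with $A/n\le|x|\le\delta$ and all large $n$. The Green function of the complement of this set is
$$\tfrac12\log\big|w+\sqrt{w^2-1}\big|,\qquad w=\frac{2x^2-\delta^2-A^2/n^2}{\delta^2-A^2/n^2}.$$
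Writing $w=-\cosh\zeta$ shows that it is at most $\sqrt{|w+1|/2}$. For $G_n(x)=P_n(x/n)$, the Bernstein–Walsh inequality [see Ransford (1995), Theorem 5.5.7] now yields
$$|G_n(x)|\le\exp\sqrt{\frac{|x^2-A^2|}{\delta^2-A^2/n^2}}\qquad(x\in\mathbb C).$$
Along a further subsequence, $c_n\to c\ge0$ and $G_n\to G$. The limit $G$ is a real entire function of exponential type which is bounded on $\mathbb R$. It satisfies $G(0)=0$ and $G^{(p)}(0)=\Gamma$, so it is not constant.

By Step 3 we can write
$$G_n'=(x-c_n)\,\ell_nW_n,\qquad1-G_n^2=\Big(1-\frac x{nt_1}\Big)\Big(1-\frac x{nt_{n-1}}\Big)q_nW_n^2.$$
Here $W_n$ is a polynomial of degree $n-3$ with the zeros $nt_2,\dots,nt_{n-2}$, and $q_n$ is a real polynomial of degree at most $4$. The factor $\ell_n(x)=\ell(x/n)/\ell(0)$ tends to $1$, because $\ell$ has no zero in $(-\delta,\delta)$. Hence $W_n$ converges to the entire function $W=G'/(x-c)$. The $q_n$ converge on a disc where $W\neq0$, and so they converge to a real polynomial $q$. We arrive at
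$$G'=(x-c)W,\qquad1-G^2=qW^2,\qquad[x^{p-1}]W=0,\tag{4.10}$$
where the last equation is the limit of (2.3).

By Hurwitz's theorem the zeros of $W$ are real, and none lies in $(0,c)$. They are also simple. A multiple zero would be the common limit of two neighbouring points $nt_i$ and $nt_{i+1}$. But $|G_n|=1$ at these points and $G_n$ vanishes between them, which contradicts locally uniform convergence.

*Step 5: identification of the limit.* Since $G$ is not constant, $q\not\equiv0$. Outside a disc containing the zeros of $q$, the possibly two-valued function $G+i\sqrt q\,W$ has the reciprocal $G-i\sqrt q\,W$. Write it locally as $e^{-i\varphi}$. Then $\sqrt q\,W=-\sin\varphi$, and (4.10) gives
$$G=\cos\varphi,\qquad\varphi'=\frac{x-c}{\sqrt q}.$$

Let $d=\deg q$. If $d\ge3$, then $\varphi=o(|x|)$ for $|\arg x|\le\pi$, so $G$ has exponential type zero. Being bounded on $\mathbb R$, it would be constant by Bernstein's inequality. If $d\le1$, then $\varphi$ is asymptotic to a nonzero multiple of $x^{2-d/2}$, and $G$ would grow faster than exponentially on some ray.

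Hence $d=2$. Write $q=\tau^{-4}U$ with $U(x)=\tau^2(x-c')^2+\alpha$, where $\tau^2$, $c'$ and $\alpha$ are real. Then
$$\varphi(x)=\tau x+\tau(c'-c)\log x+\psi(x),$$
with $\psi$ analytic at infinity. Boundedness of $G$ on $\mathbb R$ forces $\tau$ to be real, and we choose the branch with $\tau>0$. Now $\sqrt q$ is single-valued near infinity, and therefore so is $e^{-i\varphi}$. This requires $e^{2\pi\tau(c'-c)}=1$, that is, $c'=c$.

It follows that $\varphi=\sqrt U+\varphi_0$ for a constant $\varphi_0$. Continuing the identity $G=\cos\varphi$ to a zero of $q$, where $G^2=1$, gives $\cos^2\varphi_0=1$. Therefore
$$G=\pm\cos\sqrt U,\qquad W=\mp\tau^2\frac{\sin\sqrt U}{\sqrt U}.$$

The roots of $U=\pi^2$ are zeros of $W$, so they are real and distinct. Thus $U(c)<\pi^2$. Since $G(0)=0$, we have $U(0)=(j+\frac12)^2\pi^2$ for an integer $j\ge0$. If $j\ge1$, then $W$ would vanish in $(0,c)$. So $j=0$, which means that
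$$G(x)=\pm F_a(\tau x),\qquad a=\tau c\ge0.$$
By (4.1), $W$ is a nonzero multiple of $V_a(\tau x)$. The last equation in (4.10) now reads $g_p'(a)=0$, and in particular $a\ge a_p$.

If $\tau>1$, then $\Gamma=\tau^p|g_p(a)|\ge|g_p(a_p)|$ by (4.5). If $\tau\le1$, we use that $V_a$ has no zero in $[0,2a]$, so that $W$ has none in $[0,2a_p]$. For large $n$ the point $nt_+$ is a zero of $W_n$. Hence $\liminf nt_+>2a_p\ge\chi(a_p)$, and (4.4) again gives $\Gamma\ge|g_p(a_p)|$. This proves (4.2). Together with (4.9) it proves the limits in (a) and (b).

*Step 6: the constants $\kappa_p$.* Let $p$ be odd and $B=a^2-\pi^2/4$. Taylor expansion in $B$ and Poisson's integral for the Bessel functions give the classical identity
$$\cos\sqrt{y^2-B}=\cos y+B\int_0^1J(B,t)\cos(yt)\,dt,\qquad J(B,t)=\sum_{j\ge0}\frac{B^j(1-t^2)^j}{2^{2j+1}j!\,(j+1)!}.$$
Setting $y=x-a$ and differentiating, we obtain
$$(-1)^{(p-1)/2}g_p(a)=\sin a+B\int_0^1t^pJ(B,t)\sin(at)\,dt.\tag{4.11}$$
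At $a=\pi/2$ the right-hand side has the value $1$ and the positive derivative $\frac\pi2\int_0^1t^p\sin\frac{\pi t}2\,dt$. Hence $|g_p(a_p)|>1$ by (4.5), that is, $\kappa_p<1$.

As $p\to\infty$, the right-hand side of (4.11) equals $\sin a+B\big(\frac{\sin a}{2p}+O(p^{-2})\big)$, locally uniformly for complex $a$. Its derivative tends to $\cos a$, so $a_p\to\pi/2$. Setting the derivative equal to zero then gives
$$a_p=\frac\pi2+\frac\pi{2p}+O(p^{-2}),\qquad|g_p(a_p)|=1+\frac{\pi^2}{8p^2}+O(p^{-3}).$$
This completes the proof. $\Box$

**Proof of Theorem 4.3.** By Theorem 3.1, $h_{n,n-2}$ equals $n2^{n-3}$ for odd $n$, and $k2^{k-1}\cos\frac\pi n\,(1+\cos\frac\pi n)^{k-1}$ for $n=2k$. In both cases it has order $n2^n$. So it suffices to prove that
$$\log\bar h_{n,n-2}=n\log2+\sqrt{n/2}+O(\log n).\tag{4.12}$$

Put $m=n-1$, $\Omega(x)=\prod_{i=1}^m(x-t_i)$ and $S=\sum_it_i$. For $p=n-2$, relations (2.3) and (2.4) become
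$$S^2=\sum_it_i^2,\qquad t_i\beta_i=\frac{t_i-S}{\Omega'(t_i)}.\tag{4.13}$$
By partial fractions,
$$\sum_i\frac{t_i\beta_i}{z-t_i}=\frac{z-S}{\Omega(z)}.\tag{4.14}$$

We begin with the lower bound. Write $S=(\zeta_0+1/\zeta_0)/2$ with $|\zeta_0|\le1$, and choose $\rho\in\{1-\frac1n,1-\frac2n\}$ with $|\rho-|\zeta_0||\ge\frac1{2n}$. Let $z=(\zeta+1/\zeta)/2$ with $|\zeta|=\rho$. The identity $z-S=(\zeta-\zeta_0)(\zeta-1/\zeta_0)/(2\zeta)$ gives $|z-S|\ge1/(4n^2)$, and in the same way $|z-t_i|\ge1/(2n^2)$.

Moreover, $1/|\Omega(z)|=(2\rho)^me^{H(\zeta)}$, where by (4.13)
$$H(\zeta)=-\sum_i\log|1-2t_i\zeta+\zeta^2|=\operatorname{Re}\big(2S\zeta+(2S^2-m)\zeta^2+\cdots\big).$$
Let $H^*$ be the maximum of $H$ on the circle $|\zeta|=\rho$. The nonnegative function $H^*-H$ has mean $H^*$, and this mean bounds its Fourier coefficients. Therefore
$$H^*\ge\rho^2\max\big(|S|,|S^2-m/2|\big)\ge\rho^2\big(\sqrt{m/2}-1\big).$$
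Evaluating (4.14) at a point where the maximum is attained gives $h\ge(2\rho)^me^{H^*}/(8n^4)$. This is the lower bound in (4.12).

For the upper bound put $\eta=(2m-2)^{-1/2}$, and choose $\gamma=\pm\frac12$ such that $|T_m(-\eta)-\gamma|\ge\frac12$. The zeros $s_1,\dots,s_m$ of $T_m-\gamma$ are distinct and lie in $(-1,1)$. For $m\ge3$ they satisfy
$$\sum_i s_i=0,\qquad\sum_i s_i^2=\frac m2,\qquad|T_m'(s_i)|\ge\frac{\sqrt3}2m\geq1.$$
The points $t_i=(s_i+\eta)/(1+\eta)$ then satisfy the first equation in (4.13). Since $|T_m'|\le m^2$ on $[-1,1]$, the choice of $\gamma$ gives $|t_i|\ge1/(4m^2)$. We also have $|t_i-S|\le m$ and $|\Omega'(t_i)|\ge(2+2\eta)^{1-m}$. The second equation in (4.13) now yields
$$h\le4m^4(2+2\eta)^{m-1}\le m^42^{n}e^{\sqrt{n/2}},$$
which completes the proof of (4.12). $\Box$

**Example 4.1** We evaluate the limit in Theorem 4.2 for the first two odd coefficients. The derivatives $C_j=C^{(j)}(0)$ are determined by $C_0=0$, $C_1=-1/\pi$ and $\pi^2C_{j+2}+(4j+2)C_{j+1}+C_j=0$.

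(a) For $p=3$ we obtain
$$g_3(a)=-\frac{24}{\pi^3}a+\frac{8(12-\pi^2)}{\pi^5}a^3,\qquad a_3=\frac\pi{\sqrt{12-\pi^2}},$$
and therefore
$$\lim_{n\to\infty}\operatorname{eff}(n,3)=\frac{\pi^4(12-\pi^2)}{256}\approx0.811.$$

(b) For $p=5$ we have $g_5(a)\approx0.835396\,a-0.082892\,a^3+0.000945\,a^5$. This gives $a_5\approx1.899$ and $\kappa_5\approx0.921$.

In both cases the limit is attained by the asymmetric designs of Step 1 with $a=a_p$ and weights proportional to the numbers $|\beta_i|$ from (2.4).
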